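# Stability of Regular Linear Systems on a Compact Constraint Set: Curvature and Connectedness

Claude

*Autonomous unpublished manuscript*

**Abstract**

If the variable of a finite linear system ranges over a closed convex set $X$, solvability for all nearby right-hand sides (regularity) makes the feasible set stable under perturbations of all the coefficients. We ask which nonconvex compact sets $X\subset\mathbb R^n$ keep this property for all systems of $m\le n$ constraints. The feasible set is Hölder continuous of order $1/2$ around every regular system if and only if $X$ satisfies a strict curvature condition, and no nonconvex set admits a larger exponent. The sets on which Slater's condition always implies lower semicontinuity are dense among the compact sets whose intersection with any $m$ closed half-spaces is connected, and the latter are characterized by the nonstrict curvature condition. Slater's condition always implies continuity of the optimal value of linear objectives if and only if the convex relaxation is always exact. The sets with lower semicontinuous feasible set mapping are described explicitly when $X$ lies on a sphere and when $n=m+1$.

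**Mathematics Subject Classification:** Primary: 49K40, 90C31; Secondary: 52A20, 90C26.

**Key words:** Stability, feasible set mapping, exact constraint set, error bound, two-piece property.

## 1 Introduction

Let $X\subset\mathbb R^n$ be a non-empty compact set, let $K$ be its convex hull, and let $1\le m\le n$. An *$m$-system* is a linear system
$$\sigma=\{a_t'x\ge b_t,\ t\in W;\ a_t'x=b_t,\ t\in E\},$$
where $W$ and $E$ partition $\{1,\dots,m\}$. It is an *inequality system* if $E=\emptyset$. Its solution set is $F$, and we write $F^X=F\cap X$ and $F^K=F\cap K$.

Perturbations affect all the coefficients but not $W$, $E$ or $X$. Their size $d(\sigma_1,\sigma)$ is the largest change in a coefficient. The feasible set mapping is $\mathcal F^X:\sigma\mapsto F^X$, and the optimal value for a cost vector $c$ is $v_c(\sigma)=\inf\{c'x\mid x\in F^X\}$.

We call $\sigma$ *regular on $X$* if it remains solvable in $X$ under all small changes of $b$. This is the RHS-stable consistency of [1, 2]. For an inequality system it means that $X$ contains a *Slater point*, at which all the inequalities are strict.

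Regularity is necessary for $\mathcal F^X$ to be lower semicontinuous (lsc) at a consistent system. Robinson [13] proved that it is sufficient when $X$ is closed and convex. Amaya, Bosch and Goberna [1] study arbitrary sets $X$ and give conditions on the pair $(X,\sigma)$, as the classical nonlinear theory also does [8]. They characterize lower semicontinuity by the existence of a Slater point in $X$ when $X$ is closed and convex [1, Corollary 18]. We fix the number of constraints and ask *for which sets $X$ regularity alone is enough*.

Consider the following classes of compact sets.

- $\mathcal H_m$: around every $m$-system regular on $X$, $\mathcal F^X$ is Hölder continuous of order $1/2$ for the Hausdorff distance.
- $\mathcal L_m$: $\mathcal F^X$ is lsc at every $m$-system regular on $X$.
- $\mathcal S_m$: $\mathcal F^X$ is lsc at every inequality $m$-system with a Slater point in $X$.
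- $\mathcal C_m$: $F^X$ is connected, or empty, for every inequality $m$-system.
- $\mathcal V_m$: every $v_c$ is continuous at every inequality $m$-system with a Slater point in $X$.

We prove that
$$\mathcal H_m\subset\mathcal L_m\subset\mathcal S_m\subset\mathcal C_m=\operatorname{cl}\mathcal H_m\subset\mathcal V_m,\tag{1}$$
where the closure refers to the Hausdorff metric. We also characterize $\mathcal V_m$, $\mathcal H_m$ and $\mathcal C_m$ for every $m$ (Propositions 3, 6 and 9). Thus a compact set admits arbitrarily small enlargements on which regularity implies stability exactly when its feasible sets for $m$ inequalities are connected. The classes $\mathcal L_m$ and $\mathcal S_m$ are determined up to closure in general, and exactly in two special cases.

Membership in $\mathcal C_1$ is the two-piece property of Banchoff [4]. Its relation with local maxima of linear functions, its inheritance by exposed faces, and its planar description by convex holes are classical [4, 9]. Li and Xie [11] proved that the convex relaxation is exact for all systems of $m$ constraints if and only if $X$ contains the faces of $K$ of dimension at most $m$. The sufficiency goes back to Dubins [7]. We show that continuity of the optimal value already forces this condition. Among particular nonconvex sets, exactness is known on Stiefel manifolds for few constraints [15], and continuity of the inverse numerical range map is known at interior points [6]. We know of no earlier characterization of the constraint sets on which Robinson's theorem holds for a given number of constraints.

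Section 2 contains two auxiliary results. Sections 3–5 treat the optimal value, Hölder continuity and lower semicontinuity. Section 6 examines three families of sets. Section 7 applies the results to linear programs with $m$ constraints over
$$X_1=\{0,1\}^n,\qquad X_2=\{U\in\mathbb R^{N\times k}\mid U'U=I_k\},$$
$$X_3=\{Z\in\mathbb R^{N\times N}\mid Z=Z'\succeq0,\ \operatorname{tr}Z=1,\ \operatorname{rank}Z\le k\},$$
where $1\le k<N$.

## 2 Preliminaries

Norms are Euclidean, $\mathbb B$ is the closed unit ball, and $d(x,Y)$ is the distance from $x$ to $Y$. The five classes are invariant under similarities, so we assume that $K\subset\mathbb B$. They decrease with $m$, since $0_n'x\ge-1$ can be added to any system. The union of the faces of $K$ of dimension at most $m$ is denoted by $\operatorname{skel}_mK$.

Let $A$ be the matrix with rows $a_t'$. We associate with $\sigma$
$$h(x)=Ax-b,\qquad D=\mathbb R_+^W\times\{0\}^E,\qquad R(x)=d(h(x),D),\qquad \mu(x)=\min_t h_t(x).$$
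The objects associated with $\sigma_1$ are $h^1$, $R_1$, $\mu_1$ and $F_1$.

We say that $\sigma$ has *margin* $\rho>0$ if $\rho\mathbb B\subset h(K)-D$. Having a margin is the same as being regular on $K$, and it follows from regularity on $X$. The first lemma is due to Robinson [13].

**Lemma 1** *If $\sigma$ is regular on $K$, all systems near $\sigma$ have a common margin. If $\sigma$ has margin $\rho$, then for every $u\in\mathbb R^m$ there are $k\in K$ and $0\le s\le d(u,D)/\rho$ with $u+sh(k)\in D$. In particular, $d(x,F^K)\le 2R(x)/\rho$ for all $x\in K$.*

**Proof:** Suppose that $\sigma$ has margin $2\rho$ and $\|h^1-h\|\le\rho$ on $K$. Comparing support functions gives $\rho\mathbb B\subset h^1(K)-D$.

Now let $\sigma$ have margin $\rho$, and let $u\notin D$. Write $u\in u_0+D$ with $\|u_0\|=d(u,D)$. Take $s=\|u_0\|/\rho$ and $k\in K$ with $-u_0/s\in h(k)-D$. Then $u+sh(k)\in D$. For $u=h(x)$, the point $(x+sk)/(1+s)$ belongs to $F^K$ and is within $2s$ of $x$. $\square$

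If $x\in F_2^K$, then $R_1(x)$ is at most a constant times $d(\sigma_1,\sigma_2)$. Hence an estimate $d(x,F_1^X)\le M R_1(x)^\theta$, valid for all $x\in X$ and all $\sigma_1$ near $\sigma$, makes $\mathcal F^X$ Hölder continuous of order $\theta$ around $\sigma$. The same holds with $K$ in place of $X$.

A *trap* of an inequality system is a non-empty compact set $Y=F^X\cap U$, with $U$ open, such that $0<\max_Y\mu<\max_X\mu$.

**Lemma 2** *Let $\sigma$ be an inequality $m$-system. Let $U_1,U_2$ be disjoint open sets which cover $F^X$ and both meet it. Then there is an inequality $m$-system $\sigma_1$ with $F_1^X\subset U_1\cup U_2$ for which one of the sets $F_1^X\cap U_j$ is a trap.*

**Proof:** Choose $\eta>0$ with $X\cap\{\mu\ge-2\eta\}\subset U_1\cup U_2$. The convex function $p\mapsto\max_{x\in X}(\mu(x)+p'x)$ is differentiable almost everywhere, and every maximizer is a subgradient. So there is $p$ with $\|p\|<\eta$ for which the maximizer $y$ is unique.

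Put $h^1_t(x)=h_t(x)+p'x+\eta$ for all $t$. Then $F_1^X\subset U_1\cup U_2$, $\mu_1>0$ on $F^X$, and $y$ is the only maximizer of $\mu_1$ on $X$. Take $j$ with $y\notin U_j$. $\square$

## 3 Continuity of the optimal value

The equivalence of (iii) and (iv) below is due to Li and Xie [11].

**Proposition 3** *The following statements are equivalent:*

*(i) $X\in\mathcal V_m$.*

*(ii) $\{c'x\mid x\in F^X\}$ is an interval, possibly empty, for every $c$ and every inequality $m$-system.*

*(iii) $\operatorname{skel}_mK\subset X$.*

*(iv) $\operatorname{conv}F^X=F^K$ for every $m$-system.*

*(v) Every $v_c$ is finite and Lipschitz continuous around every $m$-system regular on $K$.*

*In particular, $\mathcal C_m\subset\mathcal V_m$.*

**Proof:** (i)⇒(ii). Suppose that $c'x-\gamma$ takes both signs on $F^X$ without vanishing. Apply Lemma 2 to the two open half-spaces. After changing the sign of $(c,\gamma)$ if necessary, $Y=F_1^X\cap\{c'x<\gamma\}$ is a trap.

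Let $\tau=\max_Y\mu_1$, and let $\sigma^s=\{h^1_t(x)\ge s,\ t=1,\dots,m\}$. The system $\sigma^\tau$ has a Slater point in $X$, and $v_c(\sigma^\tau)<\gamma$. But $v_c(\sigma^s)>\gamma$ for every $s>\tau$. This contradicts (i).

(ii)⇒(iii). Let $G=K\cap\{\ell=0\}$ be an exposed face, where $\ell$ is affine and $\ell\le0$ on $K$. The compact sets
$$X\cap\{h_t+r\ell\ge0,\ t=1,\dots,m\}$$
decrease to $X\cap G\cap F$ as $r\to\infty$. Hence $X\cap G$ inherits (ii), and its convex hull is $G$. Every face is reached by finitely many passages to an exposed face, so this holds for all faces $G$.

Now let $\dim G\le m$. Within the affine hull of $G$, a line is given by at most $m-1$ equations $\ell_i=0$. It is therefore given by at most $m$ inequalities, namely $\ell_i\ge0$ and $-\sum_i\ell_i\ge0$. By (ii), $X\cap G$ meets every line in a convex set. Thus $X\cap G=G$.

(iii)⇒(iv). Let $z$ be an extreme point of $F^K$. The face of $K$ having $z$ in its relative interior is parallel to no nonzero vector of $\ker A$. Its dimension is therefore at most $m$, and $z\in X$.

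(iv)⇒(v) follows from Lemma 1, and (v)⇒(i) is immediate. $\square$

## 4 Hölder continuity of $\mathcal F^X$

Since $X$ need not be smooth, we measure its curvature with test functions, as is done for mean curvature in [16]. A *test pair* $(g,x)$ consists of a point $x\in X$ and a function $g$, of class $C^2$ near $x$, whose restriction to $X$ has a local maximum at $x$. A vector $p$ is *$\rho$-deep at $x$* if
$$\max_{y\in K}p'(y-x)>\rho\|p\|.$$
Let $\lambda_1\le\dots\le\lambda_n$ denote the eigenvalues of a symmetric matrix. For $\rho>0$ define
$$\kappa(\rho)=\inf\left\{\frac{-\lambda_m(\nabla^2g(x))}{\|\nabla g(x)\|}\ \Big|\ (g,x)\text{ is a test pair and }\nabla g(x)\text{ is }\rho\text{-deep at }x\right\},$$
with $\inf\emptyset=+\infty$. For the unit sphere and $m<n$, we have $\kappa(\rho)=1$ when $\rho<2$.

The next two lemmas pass from test pairs to linear systems and back.

**Lemma 4** *Let $(g,\bar x)$ be a test pair whose gradient is $\rho$-deep at $\bar x$ and has norm one. Put $\lambda=\lambda_m(\nabla^2g(\bar x))$. There are $y\in X$ and an inequality $m$-system with $h(\bar x)=0$, $h(y)=(1,\dots,1)'$ and $\|a_t\|\le1+3/\rho$, such that*
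$$\rho\,\mu(x)\le(-\lambda+o(1))\|x-\bar x\|^2\quad\text{as }x\to\bar x,\ x\in F^X.\tag{2}$$
*In particular, $\bar x$ is isolated in $F^X$ if $\lambda>0$.*

**Proof:** Let $p=\nabla g(\bar x)$, and take $y\in X$ with $p'(y-\bar x)>\rho$. There is a subspace $L\subset p^\perp$ of dimension $n-m$ on which $u'\nabla^2g(\bar x)u\ge\lambda\|u\|^2$. Choose vectors $f_1,\dots,f_m\in\mathbb B$ with sum zero that span the $(m-1)$-dimensional space $p^\perp\cap L^\perp$. Write
$$x-\bar x=s(y-\bar x)+w,\quad w\in p^\perp,\qquad\text{and put}\qquad h_t(x)=s+f_t'w.$$
The bound on $a_t$ follows from $|s|\le\|x-\bar x\|/\rho$ and $\|w\|\le\|x-\bar x\|+2|s|$.

The average of the $h_t(x)$ is $s$. So on $F$ we have $0\le\mu(x)\le s$ and $-s\le f_t'w\le(m-1)s$. It follows that $x-\bar x=u+O(s)$ with $u\in L$. For $x\in F^X$ near $\bar x$, Taylor's formula gives
$$0\ge g(x)-g(\bar x)\ge\rho s+\tfrac\lambda2\|x-\bar x\|^2+O(s\|x-\bar x\|)+o(\|x-\bar x\|^2).$$
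The third term is eventually at most $\rho s/2$ in absolute value, and (2) follows. $\square$

**Lemma 5** *Let $\phi$ be quadratic with Hessian $\beta I_n$, and let $\psi:\mathbb R^m\to\mathbb R$ be sublinear. Let $\bar x$ be a local maximizer of $\phi-\psi\circ h$ on $X$ with $h(\bar x)\ne0$. Then there is $\xi\in\partial\psi(h(\bar x))$ such that $p=\nabla\phi(\bar x)-A'\xi$ satisfies*
$$\kappa(\rho)\le-\beta/\|p\|\quad\text{whenever }p\text{ is }\rho\text{-deep at }\bar x.\tag{3}$$
*If, moreover, $\beta>0$ and $\kappa(\rho)\ge0$ for all $\rho>0$, then*
$$\psi(h(\bar x))-\psi(h(y))\le\nabla\phi(\bar x)'(\bar x-y)\quad\text{for all }y\in K.\tag{4}$$

**Proof:** We use a variant of the usual smoothing of support functions [14]. Let $\Gamma$ be an $m\times m$ matrix with independent standard normal entries, and put $\psi_r(u)=\mathbb E\,\psi(u+r^{-1}\Gamma u)$. These functions are sublinear and converge to $\psi$ uniformly on bounded sets. They are smooth off the origin, because $u+r^{-1}\Gamma u$ has a Gaussian density depending smoothly on $u\neq0$. By homogeneity $\nabla^2\psi_r(u)u=0$, so $\nabla^2\psi_r(u)$ has rank at most $m-1$.

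Let $B$ be a small closed ball centered at $\bar x$, and let $x_r$ maximize
$$g_r(x)=\phi(x)-\|x-\bar x\|^4-\psi_r(h(x))$$
on $X\cap B$. Then $x_r\to\bar x$, and $(g_r,x_r)$ is a test pair for large $r$. The Hessian of $\psi_r\circ h$ at $x_r$ vanishes on a subspace of dimension $n-m+1$. Therefore $\lambda_m(\nabla^2g_r(x_r))\ge\beta-o(1)$.

Along a subsequence, $\nabla\psi_r(h(x_r))$ converges to some $\xi\in\partial\psi(h(\bar x))$, and $\nabla g_r(x_r)\to p$. Being $\rho$-deep is an open condition, so (3) follows.

Under the additional assumptions, (3) shows that $p$ is $\rho$-deep for no $\rho>0$. Thus, for $y\in K$,
$$\nabla\phi(\bar x)'(y-\bar x)\le\xi'(h(y)-h(\bar x))\le\psi(h(y))-\psi(h(\bar x)).\qquad\square$$

**Proposition 6** *The following statements are equivalent:*

*(i) $X\in\mathcal H_m$.*

*(ii) $\mathcal F^X$ is Hölder continuous of order $1/2$ around every inequality $m$-system with a Slater point in $X$.*

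*(iii) $\kappa(\rho)>0$ for all $\rho>0$.*

*(iv) For all $\rho,\alpha>0$ there is $M$ such that every $m$-system with margin $\rho$ and $\|A\|\le\alpha$ satisfies $d(z,F^X)\le M\sqrt{R(z)}$ for all $z\in X$.*

**Proof:** (i)⇒(ii) is trivial, and (iv)⇒(i) follows from Lemma 1 and the remark after it.

(ii)⇒(iii). Suppose that $\kappa(\rho)\le0$. Take test pairs $(g_r,x_r)$ with $\rho$-deep unit gradients and $-\lambda_m(\nabla^2g_r(x_r))\le1/r$. The systems $\sigma_r$ given by Lemma 4 have bounded coefficients. A subsequence converges to a system $\sigma$ with a Slater point in $X$. Let $M$ be a Hölder constant around $\sigma$.

Fix a large $r$ in the subsequence, and raise all the right-hand sides of $\sigma_r$ by a small $\tau>0$. We obtain $x^\tau\in X$ with $\mu_r(x^\tau)\ge\tau$ and $\|x^\tau-x_r\|\le M\sqrt\tau$. Letting $\tau\downarrow0$ in (2) gives $\rho\le M^2/r$. This is false for large $r$.

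(iii)⇒(iv). Put
$$\rho_1=\frac{\rho}{2\alpha+\rho},\qquad\delta=\frac\rho{16}\min\{1,\kappa(\rho_1)\}.$$
Given $z\in X$, let $\bar x$ minimize $R(x)+\delta\|x-z\|^2$ on $X$. Then $\|\bar x-z\|^2\le R(z)/\delta$, so it suffices to show that $\bar x\in F$.

Otherwise, apply Lemma 5 with $\psi=d(\cdot,D)$ and $\phi=-\delta\|\cdot-z\|^2$. Here $\xi$ is a unit vector in the polar cone of $D$, and $\xi'h(\bar x)>0$. The margin provides $y\in K$ with $-\rho\xi\in h(y)-D$, whence $\xi'h(y)\le-\rho$. Consequently
$$p'(y-\bar x)=-2\delta(\bar x-z)'(y-\bar x)+\xi'h(\bar x)-\xi'h(y)>\rho-8\delta\ge\rho/2.$$
It follows that $\rho/4<\|p\|\le\alpha+\rho/4$ and that $p$ is $\rho_1$-deep at $\bar x$. Now (3) gives $\kappa(\rho_1)\le2\delta/\|p\|<8\delta/\rho$, contrary to the choice of $\delta$. $\square$

The exponent $1/2$ is optimal on every nonconvex set.

**Proposition 7** *If $X$ is not convex, there are an inequality $a'x\ge b$ with a Slater point in $X$ and a solution $\bar x\in X$ such that, for all $\tau>0$,*
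$$d\big(\bar x,\{x\in X\mid a'x\ge b+\tau\}\big)\ge\sqrt{2\tau}.$$

**Proof:** Take $z\in K\setminus X$ and a nearest point $\bar x\in X$. Put $a=z-\bar x$ and $b=a'\bar x$. Some $y\in X$ satisfies $a'y\ge a'z>b$. For $x\in X$, the inequality $\|x-z\|\ge\|a\|$ reads $\|x-\bar x\|^2\ge2(a'x-b)$. $\square$

## 5 Lower semicontinuity of $\mathcal F^X$

We first show that nonnegative curvature can be made positive by a small enlargement. The enlargement is a union of small homothetic copies of $K$, whose size is a strictly convex function of the center. For $0<\varepsilon\le1$, let
$$\phi(x)=\varepsilon(4+\|x\|^2),\qquad\widehat K=\{(s,w)\mid s\ge0,\ w\in sK\},$$
$$X^\varepsilon=\left\{\frac{x+w}{1+s}\ \Big|\ x\in X,\ (s,w)\in\widehat K,\ s\le\phi(x)\right\}.$$
These sets are compact, increase with $\varepsilon$, and satisfy $X\subset X^\varepsilon\subset K\cap(X+10\varepsilon\mathbb B)$.

**Proposition 8** *If $\kappa(\rho)\ge0$ for all $\rho>0$, then $X^\varepsilon\in\mathcal H_m$.*

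**Proof:** We verify Proposition 6(iv) for $X^\varepsilon$. Let $\sigma$ have margin $\rho$ and $\|A\|\le\alpha$. Let $\bar z\in X^\varepsilon$ with $\delta=R(\bar z)>0$. Adding a suitable nonnegative multiple of $(1,\bar z)$ to the pair $(s,w)$ representing $\bar z$, we can write
$$\bar z=\frac{\bar x+\bar s\bar k}{1+\bar s},\qquad\bar x\in X,\quad\bar k\in K,\quad\bar s=\phi(\bar x)\le5.$$

*Step 1: a sublinear function.* Call $(s,w)\in\widehat K$ *admissible for* $u\in\mathbb R^m$ if $u+Aw-sb\in D$. Put
$$f(s,w)=s+\|w-s\bar k\|,\qquad\psi(u)=\min\{f(s,w)\mid(s,w)\text{ is admissible for }u\}.$$
The function $f$ is sublinear, and $s\le f(s,w)\le3s$ on $\widehat K$. By Lemma 1, the minimum exists. The function $\psi$ is sublinear and vanishes on $D$.

For $x\in X$, the distance from $h(x)+\bar sh(\bar k)$ to $D$ is at most $6\delta+\alpha\|x-\bar x\|$. Apply Lemma 1 to this vector and add the resulting pair to $(\bar s,\bar s\bar k)$. We obtain a pair $(s_1,w_1)$, admissible for $h(x)$, with
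$$s_1\ge\bar s,\qquad f(s_1,w_1)\le\bar s+3(6\delta+\alpha\|x-\bar x\|)/\rho.\tag{5}$$
In particular, $\psi(h(\bar x))\le\phi(\bar x)+18\delta/\rho$.

*Step 2: moving the center.* Put
$$\eta=6\sqrt{\delta/(\varepsilon\rho)},\qquad\tilde\phi=\phi-\tfrac\varepsilon2\|\cdot-\bar x\|^2.$$
Let $x$ maximize $\tilde\phi-\psi\circ h$ on $X\cap(\bar x+\eta\mathbb B)$. We claim that $\psi(h(x))\le\phi(x)$.

This is clear if $h(x)=0$. If $\|x-\bar x\|=\eta$, then
$$\phi(x)-\psi(h(x))\ge\phi(\bar x)-\psi(h(\bar x))+\varepsilon\eta^2/2\ge0.$$
In the remaining case (4) applies, since $\nabla^2\tilde\phi=\varepsilon I_n$. With any $y\in F^K$ it gives
$$\psi(h(x))\le\varepsilon(x+\bar x)'(x-y)\le4\varepsilon\le\phi(x).$$

*Step 3: a nearby solution.* By Step 2, some pair $(s_0,w_0)$ admissible for $h(x)$ satisfies $s_0\le f(s_0,w_0)\le\phi(x)$. The segment joining it to the pair $(s_1,w_1)$ of (5) contains an admissible pair $(s,w)$ with $s=\min\{s_1,\phi(x)\}$. Hence $z=(x+w)/(1+s)$ belongs to $F\cap X^\varepsilon$.

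Put $\gamma=3(6\delta+\alpha\eta)/\rho$. Since $|\phi(x)-\bar s|\le2\eta$, we have $|s-\bar s|\le2\eta$. By convexity $f(s,w)\le\bar s+2\eta+\gamma$, so $\|w-s\bar k\|\le4\eta+\gamma$. The identity
$$(1+s)(z-\bar z)=(x-\bar x)+(w-s\bar k)+(s-\bar s)(\bar k-\bar z)$$
now yields $\|z-\bar z\|\le9\eta+\gamma$. Finally, $\delta\le2\alpha$ because $F^K\ne\emptyset$. So $\|z-\bar z\|\le M\sqrt\delta$, with $M$ depending only on $\varepsilon$, $\rho$ and $\alpha$. $\square$

**Proposition 9** *The following statements are equivalent:*

*(i) $X\in\mathcal C_m$.*

*(ii) $\kappa(\rho)\ge0$ for all $\rho>0$.*

*(iii) If an $m$-system $\sigma$ is regular on $K$ and $\bar x$ is a strict local minimizer of a linear function on $F^X$, then $d(\bar x,F_1^X)\to0$ as $\sigma_1\to\sigma$.*

*(iv) $X$ is the intersection of a decreasing sequence of members of $\mathcal H_m$ with convex hull $K$.*

*(v) $X$ is a Hausdorff limit of members of $\mathcal S_m$.*

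**Proof:** Suppose that (ii) fails. Lemma 4 gives an inequality system with a Slater point in $X$ and an isolated point $\bar x\in F^X$ at which $h(\bar x)=0$. Then $F^X$ is disconnected. Moreover, $\bar x$ is a strict local minimizer of every function on $F^X$, and no solution remains near $\bar x$ when the right-hand sides are raised. Thus each of (i), (iii) and $X\in\mathcal S_m$ implies (ii).

(ii)⇒(i). If some inequality system has a disconnected feasible set, Lemma 2 provides a system with a trap $Y$. Let $x_r$ maximize $\mu(x)+\|x\|^2/r$ on $Y$. For large $r$ we have $\mu(x_r)>0$, so $h(x_r)\ne0$ and $Y$ is a neighborhood of $x_r$ in $X$. Apply (4) with $\psi(u)=\max_t(-u_t)$. It gives $\mu(y)-\mu(x_r)\le4/r$ for all $y\in X$. Hence $\max_X\mu\le\max_Y\mu$, a contradiction.

(ii)⇒(iii). Let $\rho$ be a common margin of the systems near $\sigma$. Let $B$ be an arbitrarily small closed ball centered at $\bar x$ such that $\bar x$ is the only minimizer of the given function $c'x$ on $F^X\cap B$.

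For small $\delta>0$, the function $q(x)=-c'x+\delta\|x-\bar x\|^2$ is less than $q(\bar x)$ on $F^X\cap\operatorname{bd}B$. By compactness, we can choose $\nu>(2/\rho)\max_K\|\nabla q\|$ such that $q-\nu R<q(\bar x)$ on $X\cap\operatorname{bd}B$. For $\sigma_1$ near $\sigma$, the maximum of $q-\nu R_1$ on $X\cap B$ is then attained at some $x_1\in\operatorname{int}B$.

Suppose that $R_1(x_1)>0$. Apply (4) with $\psi=\nu\,d(\cdot,D)$, taking for $y$ the point of $F_1^K$ nearest to $x_1$. By Lemma 1,
$$\nu R_1(x_1)\le\|\nabla q(x_1)\|\,(2/\rho)R_1(x_1),$$
contrary to the choice of $\nu$. Thus $x_1\in F_1^X\cap B$.

(ii)⇒(iv) is Proposition 8, and (iv)⇒(v) is immediate.

(v)⇒(ii). Let $Y_r\to X$ with $Y_r\in\mathcal S_m$. Suppose that a test pair $(g,\bar x)$ for $X$ has a $\rho$-deep gradient and $\lambda_m(\nabla^2g(\bar x))>0$. On a small closed ball $B$ centered at $\bar x$, the maximizers of $g-\|\cdot-\bar x\|^4$ over $Y_r\cap B$ converge to $\bar x$. For large $r$ they give test pairs for $Y_r$ with the same two properties. This contradicts the first paragraph of the proof. $\square$

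**Corollary 10** *The relations (1) hold, and $\mathcal S_m$ is a dense $G_\delta$ subset of the complete metric space $\mathcal C_m$. If $\dim K\le m$, then $X$ belongs to any one of the five classes if and only if it is convex.*

**Proof:** Propositions 3 and 9 give (1). Together with Lemma 1, they also give the last assertion.

For an inequality system, $\mathcal F^X$ is lsc if and only if the Slater points in $X$ are dense in $F^X$. Sufficiency is [1, Proposition 16], and necessity follows by raising $b$. At a point where density fails, replace each inactive constraint by a copy of an active one. We see that $X\notin\mathcal S_m$ if and only if, for some $r\in\mathbb N$, there are $x,y\in X$ and $A$ with $\|A\|\le r$ such that

- $A(y-x)\ge(1,\dots,1)'$, and
- no $z\in X$ with $\|z-x\|<1/r$ satisfies $Az>Ax$ componentwise.

For fixed $r$, this condition is preserved by Hausdorff limits. $\square$

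Compactness cannot be dropped from the inclusion $\mathcal S_m\subset\mathcal C_m$.

**Example 11** *The closed set $X=\{x\in\mathbb R^3\mid x_3-x_1x_2\in\{0,1\}\}$ is disconnected. No nonzero linear function has a local maximum on it. Hence $\mathcal F^X$ is lsc at every single inequality with a Slater point in $X$.*

## 6 Particular constraint sets

On a sphere, the five classes coincide.

**Proposition 12** *If $X$ lies on a Euclidean sphere, it belongs to any one of the five classes if and only if $K$ has no face of dimension $1,\dots,m$.*

**Proof:** We may take the unit sphere. Since $X$ is the set of extreme points of $K$, the condition is equivalent to $X\in\mathcal V_m$. Assume it, let $\sigma$ have margin $\rho$, and let $x\in X$. By Lemma 1 and Proposition 3(iv), some $z\in\operatorname{conv}F^X$ is within $2R(x)/\rho$ of $x$. Hence some $x_1\in F^X$ satisfies $x'x_1\ge x'z\ge1-2R(x)/\rho$. This says that $\|x_1-x\|^2\le4R(x)/\rho$, so $X\in\mathcal H_m$. $\square$

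Next we show that the smallest member of $\mathcal V_m$ with a given convex hull belongs to $\mathcal C_m$. We use the following theorem of Anderson and Klee [3, 14]: the vectors that expose a face of dimension at least two of a compact convex subset of $\mathbb R^n$ form a set of $\sigma$-finite $(n-2)$-dimensional Hausdorff measure. Constructing paths that avoid such vectors is an idea from the study of one-skeleta [10].

**Proposition 13** *For every non-empty compact convex set $K$, the set $X=\operatorname{cl}\operatorname{skel}_mK$ belongs to $\mathcal C_m$.*

**Proof:** Otherwise, Lemma 2 gives an inequality system with a trap $Y=F^X\cap U$, and a point $y\in X$ with $\mu(y)>\max_Y\mu$. Since $\mu>0$ somewhere on $Y$, there is $z\in Y\cap\operatorname{skel}_mK$.

Let $S$ be the set of points of $K$ that $h$ maps into the line through $h(z)$ and $h(y)$. There is an affine function $\ell$ such that $h=(1-\ell)h(z)+\ell\,h(y)$ on $S$. For $0\le\theta\le1$, the convex sets $K_\theta=S\cap\{\ell=\theta\}$ are non-empty, lie in $F$, and depend continuously on $\theta$.

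Let $G$ be a face of $K$ of dimension at most $m$ containing $z$. Then $G\cap K_0$ is a face of $K_0$ and a connected subset of $F^X$, so it lies in $Y$. Thus $U$ contains an extreme point of $K_0$. Separating this point from $\operatorname{conv}(K_0\setminus U)$, we find a non-empty open set of vectors $c$ whose maximizers on $K_0$ all lie in $U$. By the theorem just quoted, we can choose one of them such that every vector $c+\tau\nabla\ell$, $\tau\in\mathbb R$, exposes a face of $S$ of dimension at most one.

Let $Z_\theta$ be the set of maximizers of $c'x$ on $K_\theta$. For $0<\theta<1$, the Lagrange multiplier rule places $Z_\theta$ in one of these faces. Since $S$ is cut from $K$ by $m-1$ equations, these faces lie in $\operatorname{skel}_mK$. Therefore $Z_\theta\subset F^X$.

The mapping $\theta\mapsto Z_\theta$ is upper semicontinuous on $[0,1]$, with non-empty compact convex values. So $\bigcup_{0<\theta<1}Z_\theta$ is connected and meets $U$. It is therefore contained in $Y$. But the value of $\mu$ on $Z_\theta$ tends to $\mu(y)$ as $\theta\to1$, a contradiction. $\square$

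Finally, we treat the lowest dimension in which nonconvex members exist. A *hole* of $X$ is a connected component of $K\setminus X$.

**Proposition 14** *Let $n=m+1$ and $\operatorname{int}K\ne\emptyset$. Then:*

*(i) $X\in\mathcal V_m$ if and only if $\operatorname{bd}K\subset X$.*

*(ii) $X\in\mathcal C_m$ if and only if, in addition, every hole is convex.*

*(iii) $X\in\mathcal S_m$ if and only if, in addition, no hole has a nondegenerate segment in its boundary.*

*(iv) $X\in\mathcal L_m$ if and only if, in addition, for every $\delta>0$ each compact subset of $\operatorname{int}K$ meets only finitely many holes of diameter greater than $\delta$.*

**Proof:** Statement (i) is contained in Proposition 3. Assume now that $\operatorname{bd}K\subset X$. The holes are then open, and their boundaries lie in $X$. A connected set that meets $K$ and misses $X$ lies in a single hole. Since $m<n$, every point of $F$ lies on a line contained in $F$.

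(ii) Let $X\in\mathcal C_m$, and let two sides of a triangle $\Delta$ lie in a hole $\Omega$. Consider the half-plane containing $\Delta$ and bounded by the line through the third side. Write it as $H=\{\ell_0\ge0,\ \ell_1=\dots=\ell_{m-1}=0\}$. The solution sets of the $m$ inequalities
$$\ell_i+\varepsilon\ell_0\ge0\quad(1\le i<m),\qquad\varepsilon\ell_0-\textstyle\sum_{i\ge1}\ell_i\ge0$$
decrease to $H$ as $\varepsilon\downarrow0$. Hence $X\cap H$ is connected. Its subset $X\cap\Delta$ is relatively open and closed, and omits the non-empty set $H\cap\operatorname{bd}K$. So $X\cap\Delta=\emptyset$ and $\Delta\subset\Omega$. Since $\Omega$ is polygonally connected, it is convex.

Conversely, let $X\notin\mathcal C_m$. Proposition 9 and Lemma 4 give a system with a Slater point in $X$ and an isolated point $\bar x\in F^X$. For a small ball $B$ centered at $\bar x$, the connected set $(F\cap B)\setminus\{\bar x\}$ lies in a hole. It contains two points with midpoint $\bar x$, so this hole is not convex.

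(iii) Suppose that the boundary of a convex hole $\Omega$ contains a segment with midpoint $x$ and direction $u$. Choose $p_1,\dots,p_m\in\Omega$ such that $u,p_1-x,\dots,p_m-x$ is a basis. Define $h$ by
$$z-x\in\mathbb Ru+\sum_th_t(z)(p_t-x).$$
All points near $x$ with $h>0$ lie in $\Omega$. The ray from $x$ through the barycenter of the $p_t$ meets $\operatorname{bd}K$ at a Slater point. Hence $X\notin\mathcal S_m$.

Conversely, let the holes be convex and $X\notin\mathcal S_m$. For some inequality system with a Slater point in $X$, there is an open ball $B$, centered at some $x\in F^X$, such that $B\cap\{h>0\}$ misses $X$. This convex set meets $K$, so it lies in a hole $\Omega$. Then $\operatorname{cl}\Omega$ contains a segment with midpoint $x\notin\Omega$. This segment lies in $\operatorname{bd}\Omega$.

(iv) If the finiteness condition fails, there are segments $J_r$ in distinct holes that converge to a nondegenerate segment $J\subset\operatorname{int}K$. No hole meets $J$, since such a hole would contain almost all the $J_r$. The $m$ equations of the line through $J$ are regular on $X$, because nearby lines meet $\operatorname{bd}K$. The lines through the $J_r$ eventually miss $X$ in a fixed ball around the midpoint of $J$. Hence $X\notin\mathcal L_m$.

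Conversely, assume all the listed conditions. Suppose that $\sigma$ is regular on $X$, that $\sigma_r\to\sigma$, and that every $F_r^X$ misses an open ball $B$ centered at $x\in F^X$. Lemma 1, applied with $u=h(k_0)$ for some $k_0\in\operatorname{int}K$, shows that $F$ meets $\operatorname{int}K$. So there is $w\in F\cap B\cap\operatorname{int}K$. By Lemma 1 again, there are $x_r,w_r\in F_r^K$ tending to $x$ and $w$.

For large $r$, the convex set $F_r\cap B$ lies in a hole $\Omega_r$. This hole contains $w_r$ and a segment of fixed length with midpoint $x_r$. By the finiteness condition, a single hole occurs infinitely often. Its closure contains a segment with midpoint $x\in X$, and this segment lies in its boundary, a contradiction. $\square$

**Example 15** *Let $n=m+1$. Each inclusion in (1) is strict, as is seen by removing the following open sets from the interior of a large closed ball.*

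*(a) A connected nonconvex set gives a member of $\mathcal V_m\setminus\mathcal C_m$.*

*(b) A cube gives a member of $\mathcal C_m\setminus\mathcal S_m$.*

*(c) A sequence of disjoint ellipsoids converging to an interior segment gives a member of $\mathcal S_m\setminus\mathcal L_m$.*

*(d) The set $\{\sum_ix_i^4<1\}$ gives a member of $\mathcal L_m\setminus\mathcal H_m$. Indeed, $g(x)=-x_1-\sum_{i>1}x_i^4$ has a local maximum on $X$ at $(1,0,\dots,0)'$, with zero Hessian and a gradient that is $\rho$-deep for small $\rho$.*

## 7 Conclusions

On a compact set, convexity is necessary for Robinson's theorem only when $m\ge\dim K$, or when an exponent above $1/2$ is required. With fewer constraints, Hölder stability is decided by the strict positivity of $\kappa$. Lower semicontinuity is decided, up to an arbitrarily small enlargement of $X$, by the connectedness of the feasible sets. Continuity of the optimal value is decided by the exactness of the convex relaxation. We have not obtained a geometric description of $\mathcal S_m$ or $\mathcal L_m$ themselves for arbitrary compact sets of dimension greater than $m+1$.

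For the three sets of Section 1, the known facial structure of their convex hulls gives the following.

- $X_1$ belongs to none of the classes, even for $m=1$, since it omits the edges of the cube (Proposition 3).

- $X_2$ lies on a sphere. Its convex hull is the unit ball of the spectral norm, whose faces have dimensions $(N-j)(k-j)$, $0\le j\le k$. By Proposition 12, the feasible set is Hölder continuous of order $1/2$ around every regular $m$-system if and only if $m\le N-k$. This is the range in which Song and Xia [15] proved exactness. For larger $m$, some problem with a Slater point has a discontinuous optimal value.

- The faces of $\operatorname{conv}X_3$ have dimensions $j(j+1)/2-1$, $1\le j\le N$, and $X_3$ is the union of those with $j\le k$. By Propositions 3 and 13, $X_3$ belongs to $\mathcal C_m$, or to $\mathcal V_m$, if and only if $m+1<(k+1)(k+2)/2$. So the rank bound of Barvinok [5] and Pataki [12] is also the exact threshold for three further properties: connectedness of all feasible sets of $m$ inequalities, continuity of all optimal values under Slater's condition, and persistence of feasible points near strict local minimizers of regular problems.
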